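# An Exponential Gap for the Configuration LP of Strip Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $d$-dimensional strip packing problem, boxes must be packed without rotations into a strip with a unit base, so as to minimize the height used. The standard lower bound is the configuration LP, in which boxes may be sliced horizontally. It is asymptotically exact for $d=2$, and the corresponding LP for $d$-dimensional bin packing has asymptotic integrality gap $O(d)$.

We show that for strip packing the asymptotic gap is $2^{\Theta(d)}$, and in particular at least $1.001^d$ for all sufficiently large $d$. The lower bound holds even if every side of every base is arbitrarily close to $1/2$, and even if each box may be cut into any fixed number of slices. Hence the rounding results known for this LP in bin packing have no analogue for strips of high dimension. For $d=3$ we prove a gap of at least $6/5$, using only two distinct heights.

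## 1 Introduction

An instance of $d$-dimensional strip packing is a set $I$ of rectangular items. Item $u$ has a height $h(u)\in(0,1]$ and a *base*, which is a $(d-1)$-dimensional box with sides at most 1. The items are to be translated into $[0,1]^{d-1}\times[0,\infty)$ with disjoint interiors, and $\mathrm{Opt}(I)$ is the least height that suffices. If all heights equal 1, this is $(d-1)$-dimensional bin packing.

Call a set $C\subseteq I$ a *configuration* if the bases of its items can be packed into $[0,1]^{d-1}$. Every horizontal cross-section of a packing is a configuration, so $\mathrm{Opt}(I)$ is at least
$$\mathrm{LP}(I)=\min\Big\{\sum_C x_C \;:\; \sum_{C\ni u}x_C\ge h(u)\ \text{ for all } u\in I,\quad x\ge 0\Big\}.$$
For unit heights this is the usual configuration LP of bin packing. In general it is the optimum of a preemptive schedule, with height playing the role of time. By duality it dominates every bound obtained by weighting the bases, such as the volume bound or the bound given by dual feasible functions applied to the base sides [9]. We study its asymptotic integrality gap
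$$\gamma_d=\inf\{\gamma : \text{there is a } c \text{ with } \mathrm{Opt}(I)\le\gamma\,\mathrm{LP}(I)+c \text{ for all $d$-dimensional } I\}.$$

The approximation scheme of Kenyon and Rémila [13] shows that $\gamma_2=1$. For $d=3$, Bansal and Sviridenko [4] obtained the asymptotic approximation ratio $T_\infty\approx1.69$, which Jansen and Prädel [12] improved to $3/2+\epsilon$. For general $d$, Caprara's Harmonic algorithm has ratio $T_\infty^{d-1}$ [6, 15]. In bin packing, Bansal, Caprara and Sviridenko [1] showed that randomized rounding of the configuration LP can replace such a ratio by one plus its logarithm. In two dimensions this gave $1.53$, and later $1.406$ [3]. In dimension $d$ the same argument bounds the integrality gap by $O(d)$, whether or not the LP can be solved efficiently.

The paper [4] ends by observing that strip packing has a similar LP, but that the technique of [1] does not appear to carry over. This raises a question about the LP itself. Is it as good a bound for strips as it is for bins, so that only a rounding procedure is missing?

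We show that it is not: $\gamma_d=2^{\Theta(d)}$, with $\gamma_d\ge1.001^d$ for all sufficiently large $d$ (Theorem 13). Thus no algorithm, regardless of its running time, has a subexponential guarantee relative to this LP. The loss comes entirely from the spread of the heights. If the heights are within a factor $\rho$ of each other, the gap is $O(d(1+\log\rho))$ (Lemma 2). So an exponential gap requires $\rho$ to be doubly exponential in $d$, and our instances show that a doubly exponential $\rho$ is enough. In three dimensions we prove $\gamma_3\ge6/5$ (Theorem 7). Both lower bounds survive if every item may be cut into $K$ slices, for any fixed $K$.

We know of no earlier lower bound on $\gamma_d$ that grows with $d$. The known hardness results are of a different kind. Two-dimensional bin packing is APX-hard [2, 7], and bin packing is hard to approximate within $d^{1-\epsilon}$ when $d$ is part of the input [14]. The closest construction to ours is that of Bansal and Khan [3], who used pinwheels of four rectangles with sides near $1/2$ to prove a lower bound of $4/3$ for algorithms that round to a constant number of sizes. Pinwheels are our basic building block as well.

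In [4, 13], a configuration may contain several slices of one item. This can only decrease the LP value, so our lower bounds apply to that version too. For that weaker LP, pinwheels of the kind used in [3] already give a gap of $4/3$ when $d=3$. That gap is caused by placing an item next to a copy of itself, and it disappears once each item can be cut in two. For the two-dimensional relaxations with and without repeated items, see [11].

Section 2 collects the tools. Section 3 treats three dimensions, where the reason that slicing helps is easiest to see. Section 4 proves the exponential bound.

## 2 Notation and Preliminaries

We write $[n]=\{1,\dots,n\}$. Let $\mathrm{Opt}_K(I)$ be the least height of a packing in which each item may first be cut horizontally into at most $K$ *slices*. The slices are then placed independently, possibly side by side. Clearly $\mathrm{Opt}_K(I)\le\mathrm{Opt}(I)$.

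Each slice occupies a half-open interval of heights. The *cross-section* $S(z)$ is the set of slices whose interval contains $z$, and their bases have disjoint interiors. We will use the identity
$$\int_0^\infty |S(z)|\,dz=\sum_{u\in I}h(u).\tag{1}$$

We need four tools. The first two are standard and give the upper bounds. We include their proofs for completeness.

**Packing by volume:** The bases in a configuration have total volume at most 1, so the volume of $I$ is at most $\mathrm{LP}(I)$. The following crude bound therefore shows that $\gamma_d\le 3\cdot7^{d-1}$. The algorithm of [6] gives a better base.

**Lemma 1** *Let $D\ge1$. Any $D$-dimensional items of total volume $V$ fit into $7^D(V+1)$ unit bins. Any $(D+1)$-dimensional items of total volume $V$ fit into a strip of height $3\cdot7^D(V+1)$.*

**Proof:** For $D=1$ the first claim follows from Next Fit. Assume the first claim for $D$, and consider $(D+1)$-dimensional items. Sort them by non-increasing height and split them into consecutive batches, closing a batch as soon as its bases have total volume at least 1. The bases of a batch have volume less than 2, so the batch fits into $3\cdot7^D$ layers, each as high as its tallest item.

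The tallest height in any batch after the first is at most the volume of the preceding batch. Hence these heights sum to at most $V+1$, which proves the second claim. Packing the layers into unit bins by Next Fit uses at most $6\cdot7^D(V+1)+1$ bins. This proves the first claim for $D+1$. $\blacksquare$

**Randomized rounding:** The next lemma is the argument of [1], applied to each scale of heights separately. The case $\rho=1$ is the $O(d)$ bound for bin packing.

**Lemma 2** *If the heights in $I$ are within a factor $\rho$ of each other and $L=1+\lfloor\log_2\rho\rfloor$, then $\mathrm{Opt}(I)\le(4dL+1)\mathrm{LP}(I)+7^d$.*

**Proof:** Let $x$ be an optimal LP solution, of value $\lambda$. For $0\le i<L$ let $\tau_i=2^{-i}\max_u h(u)$, and let class $i$ consist of the items with height in $(\tau_i/2,\tau_i]$. For class $i$, draw $\lceil4d\lambda/\tau_i\rceil$ configurations independently, choosing $C$ with probability $x_C/\lambda$. For each draw, pack its still unpacked items of class $i$ in a layer of height $\tau_i$. All these layers have total height at most $4dL\lambda+2$.

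An item of class $i$ appears in a given draw with probability at least $\tau_i/(2\lambda)$, so it is missed altogether with probability at most $e^{-2d}$. For some outcome, the missed items have volume at most $e^{-2d}\lambda$. Since $7<e^2$, Lemma 1 packs them within height $\lambda+3\cdot7^{d-1}$. $\blacksquare$

**Triangular systems of polynomials:** The following lemma limits the number of large boxes in a cube. It is a geometric form of the linear algebra argument for skew set-pair systems [10] and for the Sperner capacity of the cyclic triangle [5].

**Lemma 3** *Let boxes $u_1,\dots,u_s$, with all sides greater than $1/3$, be packed in $[0,1]^D$. Let $F_1,\dots,F_s\subseteq[D]$. Suppose that for all $i<i'$ and all $k\notin F_i$, the sides of $u_i$ and $u_{i'}$ along axis $k$ sum to more than 1. Then $s$ is at most the number of sets that are contained in some $F_i$. In particular, $s\le2^D$ for every packing of such boxes.*

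**Proof:** Define $\sigma^i\in\{0,1\}^D$ by setting $\sigma^i_k=0$ if the center of $u_i$ has $k$-th coordinate less than $1/2$, and $\sigma^i_k=1$ otherwise. Let
$$f_i(x)=\prod_{k\in F_i}(x_k+\sigma^i_k-1).$$
Then $f_i(\sigma^i)=\pm1$.

For $i<i'$, the projections of $u_i$ and $u_{i'}$ to some axis $k$ have disjoint interiors. Their lengths sum to at most 1, so $k\in F_i$. Both lengths exceed $1/3$, so their centers lie on opposite sides of $1/2$. Thus $\sigma^i_k+\sigma^{i'}_k=1$ and $f_i(\sigma^{i'})=0$.

The matrix $(f_i(\sigma^{i'}))$ is triangular with nonzero diagonal, so the $f_i$ are linearly independent. They lie in the span of the monomials $\prod_{k\in F}x_k$ for which $F$ is contained in some $F_i$. The last claim is the case $F_i=[D]$ for all $i$. $\blacksquare$

**Counting the pairs that meet:** Two slices *meet* if some cross-section contains both. The next observation is the only place where we use that items have few slices.

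**Lemma 4** *If every cross-section has at most $k$ slices, then among any $s$ slices at most $sk$ pairs meet.*

**Proof:** If two slices meet, one of them belongs to the cross-section at the bottom of the other. $\blacksquare$

## 3 Three Dimensional Strip Packing

Suppose there are two families of tall items, with labels $a\in[n]$ and $b\in[n]$, and there are short items for each pair $(a,b)$. Suppose also that a cross-section can be full only if it contains tall items labeled $a$ and $b$ together with a short item for the same pair. The LP can spend a little height on each of the $n^2$ pairs. In a packing, only $O(n)$ pairs of tall items ever meet, and their short items are soon used up. We realize this with six rectangles, encoding the triples by sums of small perturbations, as is customary in hardness proofs such as [2].

Fix $n$ and let $\theta=1/(2200n^2)$. For $a,b\in[n]$ put
$$\alpha_a=(8n^2+a)\theta,\qquad\beta_b=(12n^2+nb)\theta.$$
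Let $R(s)$ be the rectangle with $x$-side $1/3+s$ and $y$-side $1/2-s$. The instance $I$ has $4n$ *tall* items of height 1, with bases $R(\pm\alpha_a)$ and $R(\pm\beta_b)$. It also has $2n^2$ *short* items of height $1/n$, with bases $R(\pm(\alpha_a+\beta_b))$. All the parameters have absolute value at most $1/100$, and the heights sum to $6n$.

**Lemma 5** $\mathrm{LP}(I)\le n$.

**Proof:** Fix $\alpha=\alpha_a$ and $\beta=\beta_b$. Place $R(-\alpha),R(\alpha+\beta),R(-\beta)$ from left to right along the edge $y=0$ of the unit square. Place $R(\alpha),R(-\alpha-\beta),R(\beta)$ from left to right along the edge $y=1$. Each row has total width 1, and in each of the three columns the two $y$-sides sum to 1.

It remains to check rectangles in different rows and adjacent columns. Both $R(\alpha)$ and $R(\alpha+\beta)$ have $y$-side less than $1/2$. The rectangle $R(-\alpha)$ ends at $x=1/3-\alpha$, and $R(-\alpha-\beta)$ begins at $x=1/3+\alpha$. The right column is symmetric. So these six items form a configuration. Giving each of the $n^2$ such configurations the value $1/n$ is feasible. $\blacksquare$

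**Lemma 6** *Every cross-section has at most six slices. If it has six, then for some $a,b$ it contains slices whose parameters have absolute values $\alpha_a$, $\beta_b$ and $\alpha_a+\beta_b$.*

**Proof:** Every base has $x$-side greater than $1/4$ and $y$-side greater than $1/3$. Its interior therefore contains one of the six points $(i/4,j/3)$ with $i\in[3]$ and $j\in[2]$. So there are at most six bases, and if there are six, each contains exactly one of the points.

In that case, the three bases at the points of the line $y=j/3$ have $x$-sides summing to at most 1, so their parameters sum to at most 0. The two bases at the points of the line $x=i/4$ have $y$-sides summing to at most 1, so their parameters sum to at least 0. Adding up both ways shows that equality holds throughout. Thus three of the parameters sum to 0, and the absolute value of one of them is the sum of the absolute values of the other two.

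In units of $n^2\theta$, the values $\alpha_a$, $\beta_b$ and $\alpha_a+\beta_b$ lie in $(8,9]$, $(12,13]$ and $(20,22]$ respectively. The only possible relation is therefore $\alpha_a+\beta_b=\alpha_{a'}+\beta_{b'}$, where the right side comes from a short item. This forces $(a',b')=(a,b)$. $\blacksquare$

**Theorem 7** *For all $n$ and $K$, the instance $I$ satisfies $\mathrm{LP}(I)\le n$ and $\mathrm{Opt}_K(I)\ge6n/5-10K$. Hence $\gamma_3\ge6/5$.*

**Proof:** Consider a packing of height $H$ with at most $K$ slices per item. The tall items have at most $4nK$ slices. By Lemma 4, there are at most $24nK$ pairs $(a,b)$ for which a slice with parameter $\pm\alpha_a$ meets a slice with parameter $\pm\beta_b$. The short items of these pairs have total height at most $48K$.

By Lemma 6, the heights $z$ with $|S(z)|=6$ thus have measure at most $48K$. Now (1) gives $6n\le5H+48K$. The bound on the LP is Lemma 5. $\blacksquare$

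## 4 The Gap for $d$-Dimensional Strip Packing

We want to repeat the loss of Section 3 in many groups of coordinates, so that the losses multiply. We first give an overview.

An item will be a word with $m$ letters, and the $j$-th letter will control four base coordinates, viewed as two planes. As before, a letter with label $a$ or $b$ is tall, and a letter with label $(a,b)$ is short. The sizes in these four coordinates also depend on the preceding letters, so that every prefix has its own copy of the construction. The number of labels at level $j$ will be far larger than the number of ways to complete a word. Lemma 4 then shows that a short letter is almost never accompanied by both of its tall partners.

To convert this into an exponential loss we use Lemma 3, which needs a linear order on the items. To detect that the partner $a$ is missing, the order should sort the short letters by $a$. To detect that $b$ is missing, it should sort them by $b$. We therefore use two orders, one for each plane of a level. Every item misses many partners of at least one of the two kinds, and we count it using the corresponding order.

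We now give the construction. Let $d\ge21$, $q=\lfloor(d-1)/20\rfloor$ and $m=5q$. Fix $\epsilon\in(0,1/6)$ and positive integers $K$ and $N$. We use $4m$ base coordinates, divided into planes $(j,r)$ with $j\in[m]$ and $r\in\{1,2\}$. In any remaining base coordinate all items have side $(1+\epsilon)/2$. Such a coordinate cannot separate two items, and we ignore it from now on.

**Pinwheels:** Given $\epsilon>\delta_1>\delta_2>\delta_3>\delta_4>0$, place four rectangles in the corners of the unit square as follows.

| rectangle | first side | second side | corner |
|---|---|---|---|
| $Q_0$ | $1/2+\delta_4$ | $1/2-\delta_1$ | $(0,0)$ |
| $Q_1$ | $1/2-\delta_2$ | $1/2+\delta_1$ | $(0,1)$ |
| $Q_2$ | $1/2+\delta_2$ | $1/2-\delta_3$ | $(1,1)$ |
| $Q_3$ | $1/2-\delta_4$ | $1/2+\delta_3$ | $(1,0)$ |

Rectangles in adjacent corners have sides summing to 1 along the edge that joins these corners. Rectangles in opposite corners have their short sides along the same axis. So this is a packing. Note that the short side of $Q_t$ is $1/2-\delta_{t+1}$, and that for $t\ge1$ its long side is $1/2+\delta_t$.

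**Letters:** A letter of level $j$ consists of two pairs $(\ell_1,t_1)$ and $(\ell_2,t_2)$, one for each plane. Here $\ell_r\in\{0,\dots,n_j\}$ selects a pinwheel, and $t_r\in\{0,1,2,3\}$ selects one of its rectangles. The set $P_j$ of letters of level $j$ is given by the following table, in which $a$ and $b$ range over $[n_j]$.

| letter | $(\ell_1,t_1)$ | $(\ell_2,t_2)$ | weight |
|---|---|---|---|
| A-letter with label $a$ | $(a,t)$, $t\ne0$ | $(0,t')$, any $t'$ | $1/n_j$ |
| B-letter with label $b$ | $(0,0)$ | $(b,t')$, $t'\ne0$ | $1/n_j$ |
| $X(a,b)$ | $(a,0)$ | $(b,0)$ | $1/n_j^2$ |

Thus $|P_j|=n_j^2+15n_j$. The *type* of a letter is $(t_1,t_2)$. There are 16 types, and the letters of each type have total weight 1. A letter is *marked* if $t_1=0$ or $t_2=0$. Seven of the types are marked.

The numbers $n_j$ are defined for $j=m,m-1,\dots,1$ by
$$n_j=cM_j,\qquad\text{where}\quad c=mK\,16^{3m}\quad\text{and}\quad M_j=\prod_{i>j}|P_i|.$$

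**Words and orders:** A *word* is a sequence $u=(g,\pi_1,\dots,\pi_m)$ with $g\in[N]$ and $\pi_j\in P_j$. Its *$j$-prefix* is $(g,\pi_1,\dots,\pi_{j-1})$. The weight $w(\cdot)$ of a word or a prefix is the product of the weights of its letters.

For $r\in\{1,2\}$, order each $P_j$ lexicographically by $(\ell_r,t_r)$, breaking ties in some fixed way. Extend this lexicographically, beginning with $g$, to a linear order $\prec_r$ on the words and on the $j$-prefixes.

For each plane $(j,r)$, choose numbers
$$\delta_{j,r}(v,\ell,s)\in(0,\epsilon),\qquad v\text{ a $j$-prefix},\quad 0\le\ell\le n_j,\quad s\in[4],$$
that strictly decrease along the lexicographic order of the triples $(v,\ell,s)$, where prefixes are compared by $\prec_r$. For fixed $v$ and $\ell$, the four numbers define a pinwheel, which we call the pinwheel $(v,\ell)$ of that plane.

**Final Instance:** The items of $I$ are the words with exactly $2q$ marked letters. The height of $u$ is $w(u)$. If $u$ has $j$-prefix $v$, then its sides in the plane $(j,r)$ are those of the rectangle $Q_{t_r}$ of the pinwheel $(v,\ell_r)$, where $\ell_r$ and $t_r$ are read from $\pi_j$.

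There is one exception. If $\pi_j$ is a B-letter, its long side in the plane $(j,1)$ is reduced to exactly $1/2$, so that its sides there are $(1/2,\ 1/2-\delta_{j,1}(v,0,1))$. Since $\delta_{j,1}(v,0,1)>\delta_{j,1}(v,a,1)$, this rectangle fits inside the rectangle $Q_0$ of the pinwheel $(v,a)$ for *every* $a\in[n_j]$.

The words with a given $g$ and a given sequence of types have total weight 1. Therefore
$$\sum_{u\in I}h(u)=NW,\qquad\text{where}\quad W=\binom{5q}{2q}7^{2q}\,9^{3q}.\tag{2}$$

**Analysis:** We first bound the LP value.

**Lemma 8** $\mathrm{LP}(I)\le N$.

**Proof:** For $a,b\in[n_j]$, let $G_j(a,b)$ consist of the A-letters with label $a$, the B-letters with label $b$, and $X(a,b)$. It contains exactly one letter of each type. For $g\in[N]$ and $\omega=(a_j,b_j)_{j\in[m]}$, let $C_{g,\omega}$ be the set of items $(g,\pi_1,\dots,\pi_m)$ with $\pi_j\in G_j(a_j,b_j)$ for all $j$.

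We claim that $C_{g,\omega}$ is a configuration. In each plane $(j,r)$, place an item in the corner assigned to $Q_{t_r}$. Consider two items that first differ at level $j$. They have the same $j$-prefix $v$, and their $j$-th letters have different types.

If the values of $t_1$ differ, then in the plane $(j,1)$ the two items lie within different rectangles of the pinwheel $(v,a_j)$. If the values of $t_1$ agree, then so do the values of $\ell_2$, which are both $b_j$ if $t_1=0$ and both $0$ otherwise. Then in the plane $(j,2)$ the items occupy different rectangles of one pinwheel. In both cases their interiors are disjoint, which proves the claim.

Give each $C_{g,\omega}$ the value $\prod_jn_j^{-2}$, for a total of $N$. A letter of $P_j$ belongs to $G_j(a,b)$ for a fraction of the pairs $(a,b)$ equal to its weight. So each item $u$ is covered to the extent $w(u)=h(u)$. $\blacksquare$

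Now fix any packing of $I$ with at most $K$ slices per item. We speak of the letters and prefixes of a slice, meaning those of its item. By Lemma 3, every cross-section has at most $16^m$ slices.

Call a cross-section *matched* if, for some $j$, $a$ and $b$, it contains three slices with the same $j$-prefix whose $j$-th letters are an A-letter with label $a$, a B-letter with label $b$, and $X(a,b)$.

**Lemma 9** *The heights $z$ at which $S(z)$ is matched have measure at most $N/16^m$.*

**Proof:** Fix $j$ and a $j$-prefix $v$. At most $15n_jM_jK$ slices have $j$-prefix $v$ followed by an A-letter or a B-letter. By Lemma 4, there are at most $15n_jM_jK\,16^m$ pairs $(a,b)$ for which such slices with labels $a$ and $b$ meet.

For each of these pairs, the items that begin with $v$ followed by $X(a,b)$ have total height at most $w(v)\,n_j^{-2}\,16^{m-j}$. A cross-section that is matched through $j$ and $v$ contains a slice of one of these items. The weights of all $j$-prefixes sum to $N16^{j-1}$. Hence the heights that are matched through level $j$ have measure at most
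$$15n_jM_jK\,16^m\cdot\frac{N16^{m-1}}{n_j^2}\le\frac{NKM_j16^{2m}}{n_j}=\frac{N}{m\,16^m}.$$
Summing over $j$ proves the lemma. $\blacksquare$

It remains to show that a cross-section $S$ which is not matched is small. Consider a slice $u\in S$ and a plane $(j,r)$, and read $(\ell_r,t_r)$ from the $j$-th letter of $u$. We say that $u$ *blocks* in this plane if one of the following holds:

1. $t_r\ne0$;
2. the $j$-th letter of $u$ is an X-letter, and no slice of $S$ with the same $j$-prefix has a $j$-th letter with the same $\ell_r$ and with $t_r\ne0$.

For the letter $X(a,b)$, condition 2 with $r=1$ says that $S$ has no A-letter with label $a$ after the same prefix. With $r=2$ it says that $S$ has no B-letter with label $b$ after the same prefix.

**Lemma 10** *Suppose that $u\in S$ blocks in the plane $(j,r)$, and let $u'\in S$ satisfy $u\preceq_ru'$. Then the long side of $u$ in this plane and the side of $u'$ along the same axis sum to more than 1.*

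**Proof:** Write $\delta=\delta_{j,r}$. Let $(v,\ell,t)$ consist of the $j$-prefix of $u$ and the values $\ell_r,t_r$ of its $j$-th letter, and define $(v',\ell',t')$ in the same way for $u'$. By the definition of $\prec_r$, we have $(v',\ell',t')\ge(v,\ell,t)$ lexicographically. Both sides of $u'$ in the plane are at least $1/2-\delta(v',\ell',t'+1)$.

If $t\ne0$, the long side of $u$ is $1/2+\delta(v,\ell,t)$. The claim follows because $(v',\ell',t'+1)>(v,\ell,t)$ and $\delta$ is strictly decreasing.

If $t=0$, then $u$ has an X-letter at level $j$, and its long side is $1/2+\delta(v,\ell,4)$. If $(v',\ell')>(v,\ell)$, we conclude as before. If $(v',\ell')=(v,\ell)$, then $t'=0$ by condition 2. In that case the long side of $u'$ lies along the same axis as that of $u$, and it is at least $1/2$. $\blacksquare$

The count of monomials in the next proof is a binomial tail estimate of the kind used in [8].

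**Lemma 11** *A cross-section $S$ that is not matched has at most $2\Lambda$ slices, where $\Lambda=(4\cdot15^5/3)^q$.*

**Proof:** Consider a slice $u\in S$ and a level $j$. There are three cases.

- If the $j$-th letter is unmarked, $u$ blocks in both planes of level $j$.
- If exactly one of $t_1,t_2$ is 0, $u$ blocks in one of the two planes, by condition 1.
- If the letter is $X(a,b)$, then $u$ blocks in at least one of the two planes, since otherwise $S$ would be matched.

Since $u$ has $2q$ marked letters, it fails to block in at most $2q$ planes. So for some $r\in\{1,2\}$, it fails to block in at most $q$ of the planes $(1,r),\dots,(m,r)$. Assign $u$ to such an $r$. This partitions $S$ into $S_1$ and $S_2$.

Fix $r$ and list $S_r$ in the order $\prec_r$, with slices of the same item in any order. For $u\in S_r$, let $F_u$ consist of all $4m$ axes, except for the axis of the long side of $u$ in each plane $(j,r)$ in which $u$ blocks. By Lemma 10, these sets satisfy the hypothesis of Lemma 3.

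A subset of $F_u$ contains both axes of the plane $(j,r)$ for at most $q$ values of $j$. We count all sets of axes with this property. There are $4^m$ choices in the planes $(j,3-r)$, and three choices in each plane $(j,r)$ of which the set does not contain both axes. Hence
$$|S_r|\le4^m\sum_{s\le q}\binom ms3^{m-s}\le4^m\sum_{s=0}^m\binom ms3^{m-s}\Big(\frac34\Big)^{s-q}=\Big(\frac43\Big)^q15^m=\Lambda.\qquad\blacksquare$$

**Lemma 12** *The heights in $I$ lie in $[1/\rho,1]$, where $\rho=(4c)^{3^m}$.*

**Proof:** Every height is at least $\prod_jn_j^{-2}\ge1/M_0$. We have $M_m=1$ and $M_{j-1}\le16n_j^2M_j=16c^2M_j^3$. Thus $4cM_{j-1}\le(4cM_j)^3$, and so $M_0\le(4c)^{3^m}$. $\blacksquare$

Let $H$ be the height of the packing. By Lemma 9, the matched cross-sections contribute at most $N$ to the integral in (1). Together with (2) and Lemma 11, this gives $NW\le N+2\Lambda H$. Since $W\ge2$, we obtain $H\ge NW/(4\Lambda)$.

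Finally, the standard estimate $\binom{5q}{2q}\ge\frac1{5q+1}\big(\frac{5^5}{2^23^3}\big)^q$ yields
$$\frac W\Lambda\ \ge\ \frac1{5q+1}\left(\frac{5^5\cdot7^2\cdot9^3}{2^2\cdot3^3}\cdot\frac{3}{4\cdot15^5}\right)^q=\frac1{5q+1}\Big(\frac{49}{48}\Big)^q.$$
Note that $N$ is arbitrary and that $(49/48)^{1/20}>1.001$. Combining this with Lemmas 1, 8 and 12, we have proved the main result.

**Theorem 13** *Let $d\ge21$ and $q=\lfloor(d-1)/20\rfloor$. For every $\epsilon\in(0,1/6)$ and all positive integers $K$ and $N$, there is a $d$-dimensional instance $I$, with all base sides within $\epsilon$ of $1/2$, such that*
$$\mathrm{LP}(I)\le N\qquad\text{and}\qquad\mathrm{Opt}(I)\ge\mathrm{Opt}_K(I)\ge\frac{(49/48)^q}{4(5q+1)}\,N.$$
*Its heights are within a factor $(2K)^{2^{O(d)}}$ of each other, independently of $N$. Consequently, $1.001^d\le\gamma_d\le3\cdot7^{d-1}$ for all sufficiently large $d$.*

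## 5 Concluding Remarks

The configuration LP has a gap that is at most linear in the dimension for bins, and exponential for strips. Our lower bounds use only that every cross-section can be packed and that every item occupies few intervals of heights. They therefore remain valid if the bases may be rearranged freely from one height to the next. Forbidding preemption is already enough to cause an exponential loss.

These are statements about the LP, and we do not prove hardness of approximation. Other relaxations avoid the loss. The optimum for unit bins and the optimum for the strip differ asymptotically by a factor of at most 2. So by Lemma 2, the LP whose columns are entire $d$-dimensional packings of unit height is asymptotically within $O(d)$ of the strip optimum. Its separation problem, however, is a $d$-dimensional knapsack problem.

We do not know the exact value of $\gamma_3$. In particular, the bound $6/5$ does not rule out a rounding in three dimensions that matches the ratio $1.406$ of [3]. The base $1.001$ is also far from the Harmonic constant $T_\infty$, and it would be interesting to know how close the two can be brought.
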